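# THE PRICE OF DIVIDE AND CONQUER FOR INCOHERENCE MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cruz Cortés and Scott sparsify a kernel mean by maximizing an incoherence measure, which amounts to solving a k-center problem. They anticipate a divide-and-conquer implementation. We determine what such an implementation must lose in high dimension when summaries pass once up a balanced binary tree and local computation is unrestricted.

Suppose the summaries have $n^\gamma$ bits, where $1/D<\gamma<1/(D-1)$ for a fixed integer $D\ge2$. Suppose also that the $n$ points lie in $\{1,\dots,n\}^d$, with $\log n\ll d\le n^{o(1)}$ and $\sqrt D\le k\le n^{o(1)}$. Then the best approximation factor for k-center tends to exactly $\sqrt D$. If the centers must be sample points, it lies asymptotically between $\sqrt D$ and $\sqrt D+1$. The lower bound covers randomized schemes with arbitrary messages, and the matching scheme is deterministic. For the Gaussian kernel with freely placed centers, incoherence $\nu$ therefore degrades to $\nu^D$ in the worst case. These results concern the incoherence and the error bound it certifies, not the error itself.

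**Index Terms:** sparse approximation, incoherence, k-center problem, mergeable summaries, lower bounds

## 1. INTRODUCTION

We study how well a small representative subset of a sample can be chosen when the sample is processed in pieces. The question comes from sparse approximation, so we recall that setting first.

Let $z_1,\dots,z_n$ be unit vectors in an inner product space, with mean $\bar z$, and write $[n]:=\{1,\dots,n\}$. For a set $Q$ of unit vectors, let $z_Q$ be the projection of $\bar z$ onto the span of $Q$. The *incoherence* of $Q$ is
$$\nu(Q):=\min_{i\in[n]}\max_{q\in Q}\langle z_i,q\rangle .$$
Cruz Cortés and Scott [1] show that if $Q$ consists of $k$ sample vectors and $\nu(Q)\ge0$, then
$$\|\bar z-z_Q\|\le\Big(1-\frac kn\Big)\sqrt{1-\nu(Q)^2}.\tag{1}$$
Without the first factor, their proof applies to any unit vectors. They select $Q$ by minimizing this bound.

When $z_i$ is a radial kernel centered at $x_i\in\mathbb R^d$, we identify $Q$ with its set of kernel centers. Minimizing (1) then means minimizing
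$$W(Q):=\max_{i\in[n]}\min_{q\in Q}\|x_i-q\|,\tag{2}$$
which is the k-center problem. Let $W^*$ be the minimum of (2) over sets of at most $k$ sample points. Let $W^\circ\le W^*$ be the minimum over sets of at most $k$ arbitrary points, which we call *free centers*.

### 1.1. Motivation: Online and Divide-and-Conquer Implementations

The method of [1] and its extended version [2] uses the greedy algorithm of Gonzalez [3], which gives $W(Q)\le2W^*$. The conclusion of [1] proposes two extensions, one online and one by divide and conquer.

For the selection of $Q$, the online extension costs only a constant: the doubling algorithm [4] stores $O(k)$ points and achieves factor 8. We show that divide and conquer behaves differently. In high dimension, with $k$ large, no constant factor is possible with summaries of subpolynomial size. For summaries of polynomial size we find the optimal factor.

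### 1.2. Related Work

Running the greedy algorithm on each piece and again on the union of the results gives factor 4 [5]. With $D$ levels the factor is $2D$ [6]. Factor $2+\epsilon$ is possible with summaries exponential in the doubling dimension [7].

The closest upper bound is due to Jiang, Krauthgamer and Sapir [8], following Indyk's work on farthest neighbors [9]. They obtain factor $O(\alpha)$ in dynamic streams with space $\mathrm{poly}(kdn^{1/\alpha^2})$. Their summary, a random projection followed by a grid, can be merged. In our setting this gives a randomized factor $O(\sqrt D)$. We show that this order is necessary, and we attain the optimal constant deterministically.

Agarwal and Sharathkumar [10] prove streaming lower bounds of $\sqrt2$ for the diameter and $(1+\sqrt2)/2$ for the smallest enclosing ball. Khanna et al. [11] prove polynomial space lower bounds for the diameter in dynamic streams over general metrics. Our model is that of tree aggregation [12] and includes mergeable summaries [13]. We know of no earlier superconstant lower bound for Euclidean k-center in this model.

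Two ingredients below are borrowed. Hiding one vector among many nearly orthogonal ones is the idea of [10]; our construction hides the same vector at every level. Summarizing a set through its smallest enclosing ball goes back to [14, 15], and the $\sqrt2$-approximate farthest neighbors of [14] underlie the case $k=1$, $D=2$ of our scheme.

## 2. A LOWER BOUND FOR DIVIDE AND CONQUER

Let $n$ be a power of two, and place $x_1,\dots,x_n$ at the leaves of a complete binary tree. In a *$B$-bit scheme*, every node except the root sends its parent a string in $\{0,1\}^B$. A leaf computes its string from its point, and an internal node from the two strings it receives. The root outputs a set $Q\subset\mathbb R^d$.

Nodes may use different measurable rules and a shared random string. There is no limit on computation, and messages need not encode sample points. A scheme *achieves factor $\alpha$* if it outputs at most $k$ centers and, on every sample, $W(Q)\le\alpha W^*$ with probability at least $1/2$.

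The following bound allows free centers, and even extra centers.

**Theorem 1.** *Let $0<\epsilon<1/2$ and $C=1600$, and let $D,K$ be integers with $2\le D\le k^2$ and $K\ge k$. Assume*
$$n\ge\frac{CK}{\epsilon}\,(CD^2B)^{D-1},\qquad d\ge\frac{C\ln n}{\epsilon^2},\qquad \Delta\ge CdD .$$
*For every $B$-bit scheme that outputs at most $K$ centers, there is a sample in $[\Delta]^d$ on which, with probability at least $3/4$,*
$$W(Q)>(1-2\epsilon)\sqrt D\;W^*.$$

Proofs of the theorems are collected in Section 6. The hard sample is a branching random walk with $D$ steps of equal length. Independent steps are nearly orthogonal, so an ordinary point ends about $\sqrt D$ step lengths from the start. One branch repeats the same step $D$ times and ends $D$ step lengths away. No node can detect the repetition, because each step has been forgotten by the time the preceding one comes into view.

In particular, let $B\ge\max\{k,\log_2n\}$, and let $d,\Delta$ be as in the theorem with $\epsilon=1/4$. Then every achievable factor is
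$$\Omega\Big(\min\Big\{k,\ \sqrt{\log n/\log B}\Big\}\Big).\tag{3}$$

The term $k$ cannot be removed. Suppose each node forwards the $k$ points that the greedy algorithm selects from those it receives. Every discarded point is within $2W^*$ of a retained one, since no $k+1$ sample points are pairwise farther apart than $2W^*$. Join two sample points when their distance is at most $2W^*$. Every sample point is then connected to an output point. A shortest path has at most two vertices in each optimal cluster, so $W(Q)\le(4k-2)W^*$.

## 3. A MATCHING K-CENTER SCHEME

Our summaries consist of *items* $y=(c,\rho)\in\mathbb R^d\times[0,\infty)$, with center $c$ and radius $\rho$. We identify $q\in\mathbb R^d$ with $(q,0)$, so that $\|y-q\|^2=\|c-q\|^2+\rho^2$. For a finite set $X$ of items, define
$$W(X,Q):=\max_{x\in X}\min_{q\in Q}\|x-q\|.$$
An item $(c,\rho)$ *covers* an item $x$ if $\|x-c\|\le\rho$. For a nonempty finite set $A$, let $\mathrm{ball}(A)$ be the item of least radius that covers all of $A$.

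A node does not know which of its items belong to the same optimal cluster. It therefore replaces a group by its ball only when this is nearly harmless for every possible set of $k$ centers.

> **Input:** a finite set $X$ of items, $k$, and $\delta\in(0,1]$
>
> Choose $Q_0$ with $|Q_0|\le k$ minimizing $W(X,Q_0)$.
>
> Partition $X$ according to the nearest point of $Q_0$.
>
> **While** some part $A$ and some $Q$ with $|Q|\le k$ satisfy $W(\{\mathrm{ball}(A)\},Q)^2>(1+\delta)\,W(X,Q)^2$, split $A$ according to the nearest point of $Q$.
>
> **Output:** $Y=\{\mathrm{ball}(A)\mid A\text{ is a part}\}$

**Algorithm 1:** compression of a set of items

We will show that $|Y|\le k^{1+8/\delta^2}$, whatever the dimension and the size of $X$. Applying the algorithm at up to $D-1$ evenly spaced heights of the tree gives the following.

**Theorem 2.** *Let $D\ge2$ be an integer and $0<\epsilon\le1$. For samples in $[\Delta]^d$ there is a deterministic scheme with*
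$$B=O\Big(n^{1/D}\,k^{1+32D^2/\epsilon^2}\,(d+1)^D\log(dD\Delta/\epsilon)\Big)$$
*that finds a set $Q$ of at most $k$ free centers and a set $Q'$ of at most $k$ sample points with*
$$W(Q)\le(1+\epsilon)\sqrt D\,W^\circ,\qquad W(Q')\le(1+\epsilon)(\sqrt D+1)\,W^\circ .$$

The theorem bounds communication only. We do not claim that Algorithm 1 runs in polynomial time.

## 4. THE ATTAINABLE INCOHERENCE

### 4.1. Setup

Fix an integer $D\ge2$ and a number $\gamma$ with $1/D<\gamma<1/(D-1)$. Let $n\to\infty$ with
$$B=\lfloor n^\gamma\rfloor,\qquad k\le n^{o(1)},\qquad d\le n^{o(1)},\qquad d/\log n\to\infty.\tag{4}$$
Let $\nu^*$ denote the largest incoherence of a set of at most $k$ sample vectors.

### 4.2. Results

Take $\Delta=n$ and $K=k\ge\sqrt D$. For each fixed $\epsilon$ and all large $n$, the hypotheses of Theorem 1 hold because $\gamma(D-1)<1$. The messages of Theorem 2 fit in $B$ bits because $1/D<\gamma$. This proves the following.

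**Corollary.** *Assume (4) and $k\ge\sqrt D$. For samples in $[n]^d$, the best achievable factor with free centers tends to $\sqrt D$. With sample points as centers, it lies between $\sqrt D-o(1)$ and $\sqrt D+1+o(1)$.*

For the Gaussian kernel scaled to unit norm in its reproducing kernel Hilbert space, $\nu(Q)=\exp(-W(Q)^2/2\sigma^2)$. Factor $\alpha$ is therefore equivalent to the guarantee $\nu(Q)\ge(\nu^*)^{\alpha^2}$. At every bandwidth, the optimal exponent with free centers thus tends to $D$. For large $\sigma$, the square root in (1) is asymptotic to $W(Q)/\sigma$, so the bound itself grows by the factor $\sqrt D$.

For general unit vectors, the setting in which (1) is stated, the law involves the Chebyshev polynomial $T_D(\cos\theta)=\cos D\theta$.

**Theorem 3.** *Assume (4) and $k\ge D$, and fix $\nu$ with $\cos^D\!\big(\frac{\pi}{2D}\big)\le\nu<1$. Consider samples of unit vectors in $\mathbb R^d$ with $\nu^*\ge\nu$, and $B$-bit schemes that output at most $k$ arbitrary unit vectors. The best lower bound on $\nu(Q)$ that a scheme can guarantee, with probability at least $1/2$ on every such sample, tends to*
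$$T_D\big(\nu^{1/D}\big).$$
*Deterministic schemes attain this limit.*

For example, the limit is $2\nu-1$ when $D=2$ and $4\nu-3\nu^{1/3}$ when $D=3$.

## 5. CONCLUSION

Of the two extensions proposed in [1], online selection keeps a constant k-center factor. One pass of divide and conquer, in the regime of the Corollary, loses exactly $\sqrt D$ with free centers and at most $\sqrt D+1$ with sample points. The lower bound does not cover schemes that redistribute the data or make several passes. The exact factor for sample points remains open, as does the best factor under polynomial-time local computation.

## 6. PROOFS OF THEOREMS

### 6.1. Hiding a direction

We describe the hard sample in a form that serves for Theorems 1 and 3. Let $\mu$ be a law on pairs $(c,u)$, a position and a direction. Let $\Phi$ be a bijection that preserves $\mu$, and let $s(c,u)$ be the position component of $\Phi(c,u)$. Let $b$ be the power of two with $400D^2B\le b<800D^2B$, and put $a=\lceil40K/\epsilon\rceil$.

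A *plain block* of height $0$ at $c$ is the single point $c$. A plain block of height $j\ge1$ at $c$ is built in three steps:

1. Draw $g_1,\dots,g_b$ independently from $\mu(\cdot\mid c)$.
2. Concatenate independent plain blocks of height $j-1$ at the positions $s(c,g_i)$.
3. Pad with copies of $c$ to length $(2b)^j$.

A *planted block* at $(c,u)$ is built in the same way, with one change when $j\ge1$. For a uniformly random index $J$, the $J$th sub-block is a planted block at $\Phi(c,u)$. All lengths are powers of two, so each sub-block occupies the leaves below one node of the tree.

Fix the scheme's random string, and write $\mathrm{TV}$ for the total variation distance between laws.

**Lemma 1.** *Let $(c,u)\sim\mu$, and fix a non-root node with $(2b)^j$ leaves. Let $M$ be its message on a plain block at $c$, and $M'$ its message on a planted block at $(c,u)$. Then*
$$\mathrm{TV}\big((c,u,M),(c,u,M')\big)\le j\sqrt{B/b}.$$

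*Proof.* For $j=0$ the blocks coincide. For $j\ge1$, let $M''$ be the message obtained when the planted $J$th sub-block is replaced by a plain block at $s(c,u)$.

Condition on $J=i$. The pair $\Phi(c,u)$ has law $\mu$ and determines $(c,u)$. The $i$th sub-block affects the result only through the message of its own node. Everything else is generated from $c$ with independent randomness. By induction and data processing,
$$\mathrm{TV}\big((c,u,M'),(c,u,M'')\big)\le(j-1)\sqrt{B/b}.\tag{5}$$

Given $J=i$, the triple $(c,u,M'')$ has the law of $(c,g_i,M)$. The triple $(c,u,M)$ has the same conditional marginals given $c$, but its last two entries are conditionally independent. By Pinsker's inequality, the distance between these laws is at most $\sqrt{I(g_i;M\mid c)}$, with information measured in bits. Since the $g_i$ are independent given $c$,
$$\sum_{i=1}^bI(g_i;M\mid c)\le H(M)\le B.$$
Averaging over $i$ and using concavity of the square root gives $\mathrm{TV}((c,u,M''),(c,u,M))\le\sqrt{B/b}$. Adding (5) completes the proof. □

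The *hard sample* is generated as follows. Draw $(c,u)\sim\mu$ and a uniform $J\in[a]$. Set $g_J=u$, and draw the other $g_i$, $i\in[a]$, independently from $\mu(\cdot\mid c)$. Concatenate $a$ blocks of height $D-1$, where block $J$ is planted at $\Phi(c,u)$ and block $i\ne J$ is plain at $s(c,g_i)$. Pad with copies of $c$ to length $n$. This requires $n>a(2b)^{D-1}$, which follows from the first hypothesis of Theorem 1.

We use two properties of this sample.

**(P1)** It contains the position $p_j$ of $\Phi^j(c,u)$ for each $0\le j\le D$. Every other point is reached from some $p_j$ with $j<D$ by at most $D-j$ steps in freshly drawn directions.

**(P2)** Replacing block $J$ by a plain block at $s(c,u)$ changes the law of $(c,u,Q)$ by at most $(D-1)\sqrt{B/b}\le1/20$ in total variation. After the replacement, $J$ is independent of $(c,g_1,\dots,g_a,Q)$, and $u=g_J$.

The estimate in (P2) follows from Lemma 1 by the argument that gave (5).

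We also use a geometric fact.

**(P3)** Suppose unit vectors $v_i$ satisfy $|\langle v_i,v_l\rangle|\le\epsilon/2$ for $i\ne l$. Then a unit vector $w$ has $\langle w,v_i\rangle^2\ge\epsilon$ for at most $2/\epsilon$ indices.

Indeed, if there are $r$ such indices, the largest eigenvalue of their Gram matrix lies between $r\epsilon$ and $1+r\epsilon/2$.

### 6.2. Proof of Theorem 1

Let $\mu$ be uniform on $[\Delta]^d\times\{-1,1\}^d$, and let $\Phi(c,u)=(c+u,u)$, with addition modulo $\Delta$. A coordinate moves by at most $D$ in total. So with probability at least $1-2dD/\Delta\ge19/20$, no reduction modulo $\Delta$ occurs. The sums below are taken in $\mathbb Z^d$.

*The optimum is small.* As centers take the sample points $c+m_iu$, where $m_i=\min\{i(i+1),D\}$ and $0\le i<k$. Since $D\le k^2$, each $j\in\{0,\dots,D\}$ lies in $[i^2,(i+1)^2]$ for one of these $i$. The convex function $j\mapsto(j-i(i+1))^2-j$ vanishes at both ends of this interval. Hence $(j-m_i)^2\le j$.

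Condition on the planted indices. By (P1), each sample point differs from one of the centers by a sum $\sum_l\beta_lv_l$, where the $v_l$ are independent uniform sign vectors and
$$\sum_l\beta_l^2\le(j-m_i)^2+D-j\le D.$$
The coordinates $Z$ of $D^{-1/2}\sum_l\beta_lv_l$ are independent and satisfy $\mathbb Ee^{tZ}\le e^{t^2/2}$. Averaging over a Gaussian $t$ gives $\mathbb Ee^{\lambda Z^2}\le(1-2\lambda)^{-1/2}$ for $0\le\lambda<1/2$. With $r=(1+\epsilon)^2$, Chernoff's bound yields
$$\Pr\Big(\big\|\textstyle\sum_l\beta_lv_l\big\|^2>rDd\Big)\le(re^{1-r})^{d/2}\le e^{-\epsilon^2d/2}.$$
Since $ne^{-\epsilon^2d/2}\le1/20$, with probability at least $18/20$ no reduction occurs and
$$W^*\le(1+\epsilon)\sqrt{Dd}.\tag{6}$$

*The scheme misses $c+Du$.* Make the replacement in (P2). By Hoeffding's inequality, the vectors $g_i/\sqrt d$ satisfy the hypothesis of (P3), except with probability $a^2e^{-\epsilon^2d/8}\le1/20$.

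Suppose $\|q-c-Dg_i\|<(1-\epsilon)D\sqrt d$. Then $q\ne c$, and the squared cosine of the angle between $q-c$ and $g_i$ exceeds $1-(1-\epsilon)^2\ge\epsilon$. By (P3), at most $2K/\epsilon\le a/20$ indices $i$ have such a center $q\in Q$. The independent index $J$ is among them with probability at most $1/20$.

Undoing the replacement costs another $1/20$. So with probability at least $17/20$,
$$\min_{q\in Q}\|c+Du-q\|\ge(1-\epsilon)D\sqrt d.\tag{7}$$

When no reduction occurs, $c+Du$ is a sample point. Since $(1-2\epsilon)(1+\epsilon)<1-\epsilon$, inequalities (6) and (7) give the claimed inequality with probability at least $3/4$ over the hard sample. This holds for every random string. By averaging, it holds for some fixed sample with probability at least $3/4$ over the string. □

### 6.3. Proof of Theorem 2

**Lemma 2.** *Algorithm 1 terminates with $|Y|\le k^{1+8/\delta^2}$. Every item of $X$ is covered by an item of $Y$, and $W(Y,Q)^2\le(1+\delta)W(X,Q)^2$ whenever $|Q|\le k$.*

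*Proof.* The last two assertions hold on termination by construction. Let $S_0=W(X,Q_0)^2$. If $S_0=0$, the parts are single points and none is split. So assume $S_0>0$. The ball of every initial part has squared radius at most $S_0$.

Suppose a part $A$ with $\mathrm{ball}(A)=(c,\rho)$ is split by $Q$, and put $S=W(X,Q)^2\ge S_0$. If $x\in A$ is assigned to $q\in Q$, then
$$\|x-c\|^2\le\rho^2,\qquad\|x-q\|^2\le S,\qquad\|c-q\|^2>(1+\delta)S-\rho^2.$$
With $\lambda=\delta/4$, it follows that
$$\begin{aligned}\|x-(1-\lambda)c-\lambda q\|^2&=(1-\lambda)\|x-c\|^2+\lambda\|x-q\|^2-\lambda(1-\lambda)\|c-q\|^2\\&\le\rho^2-\lambda\delta S+\lambda^2\big((1+\delta)S-\rho^2\big)\\&\le\rho^2-\delta^2S_0/8.\end{aligned}$$
So each of the at most $k$ new parts has squared radius smaller by at least $\delta^2S_0/8$. Splits can therefore be nested at most $8/\delta^2$ deep, which proves termination and the bound on $|Y|$. □

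We need one more property of $y=\mathrm{ball}(A)=(c,\rho)$. By the first-order optimality condition and Carathéodory's theorem, $c$ is a convex combination of the centers of at most $d+1$ items $x\in A$ with $\|x-c\|=\rho$. Call these the *supporting items*, and let $\lambda_x$ be their weights. Expanding about $c$ gives, for every $q\in\mathbb R^d$,
$$\sum_x\lambda_x\|x-q\|^2=\rho^2+\|c-q\|^2=\|y-q\|^2.\tag{8}$$

*The scheme.* Put $\delta=\epsilon/(2D)$, $\eta=\epsilon/(48D)$ and $h=\lceil(\log_2n)/D\rceil$. A leaf sends its point as an item, and each internal node forms the union of the items it receives. At heights $h,2h,\dots$ below the root, a node holding more than $k$ distinct items applies Algorithm 1. There are at most $D-1$ such rounds.

After each application we round the new items. We move $c$ by at most $\eta$ to the grid $(\eta/\sqrt d)\mathbb Z^d$, and replace $\rho$ by a multiple of $\eta$ in $[\rho+\eta,\rho+2\eta]$. The rounded item still covers its part, and it has moved by at most $3\eta$.

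Each item also carries sample points called *witnesses*. A sample point is its own witness, and a new item inherits the witnesses of its supporting items.

The root holds a set $X$ and chooses $Q$ with $|Q|\le k$ to minimize $R:=W(X,Q)$. It drops any center that is not within $R$ of an item.

*Message length.* By Lemma 2, every item $y$ that occurs satisfies, for every set $P$ of at most $k$ centers,
$$\min_{p\in P}\|y-p\|\le(1+\delta)^{D/2}\big(W(P)+3D\eta\big).\tag{9}$$
Taking $P=\{0\}$ shows that each coordinate needs $O(\log(dD\Delta/\epsilon))$ bits. A message has at most $2^hk^{1+8/\delta^2}$ items, where $2^h\le2n^{1/D}$. Each item has at most $(d+1)^{D-1}$ witnesses. This gives the stated $B$.

*Accuracy.* If the sample has at most $k$ distinct points, they all reach the root and there is no error. Otherwise $W^\circ\ge1/2$, so $3D\eta\le\epsilon W^\circ/8$. Applying (9) to an optimal $P$ gives
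$$R+3D\eta\le e^{\epsilon/4}(1+\epsilon/4)W^\circ\le(1+\epsilon)W^\circ.\tag{10}$$

Each sample point $x$ begins a chain $(c_0,\rho_0)=(x,0),\dots,(c_D,\rho_D)=(q,R)$ with $q\in Q$, in which each item covers its predecessor. An item covers itself, so shorter chains can be extended to this length. Covering means that $\|c_{j-1}-c_j\|^2\le\rho_j^2-\rho_{j-1}^2$. By the triangle and Cauchy–Schwarz inequalities,
$$\|x-q\|\le\sqrt D\,\Big(\sum_{j=1}^D\|c_{j-1}-c_j\|^2\Big)^{1/2}\le\sqrt D\,R.$$
With (10), this proves the bound for $Q$.

By (8) and induction over the rounds, for every item $y$ and every $q\in\mathbb R^d$, some witness of $y$ is within $\|y-q\|+3D\eta$ of $q$. The root can therefore replace each $q\in Q$ by a sample point within $R+3D\eta$ of it. By (10), the resulting set $Q'$ satisfies the second bound. □

### 6.4. Proof of Theorem 3

Put $\theta=\arccos(\nu^{1/D})$, so that $0<D\theta\le\pi/2$ and $T_D(\nu^{1/D})=\cos D\theta$.

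*No scheme does better.* Fix $0<\phi<\theta$ and $0<\epsilon<1/2$. Use the hard sample with $K=k$, which fits for large $n$ by (4). Let $\mu$ be uniform on orthonormal pairs in $\mathbb R^d$, and let
$$\Phi(c,u)=(c\cos\phi+u\sin\phi,\ -c\sin\phi+u\cos\phi).$$
This rotation of the pair preserves $\mu$.

A fresh direction $g$ is uniform on the unit sphere of a hyperplane. For any unit vector $w$ determined before $g$ is drawn, the standard spherical cap bound gives
$$\Pr(|\langle g,w\rangle|>\tau)\le2e^{-(d-1)\tau^2/2}.$$
By (4), we can let $\tau\to0$ so slowly that this probability is $o(n^{-2})$.

With probability $1-o(1)$, each fresh step $x\to x'$ on a branch that leaves the planted path at $p_j$ then satisfies $\langle x',p_j\rangle\ge\cos\phi\,\langle x,p_j\rangle-\tau$. Also $\langle p_D,p_{D-1}\rangle=\cos\phi$. By (P1), the $D\le k$ sample vectors $p_0,\dots,p_{D-1}$ show that $\nu^*\ge\cos^D\phi-D\tau\ge\nu$ for large $n$.

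After the replacement in (P2), the vectors $g_1,\dots,g_a$ satisfy the hypothesis of (P3) with probability $1-o(1)$. As in the proof of Theorem 1, on the hard sample we obtain $\langle q,u\rangle^2<\epsilon$ for all $q\in Q$, with probability at least $9/10-o(1)$. Since $p_D=c\cos D\phi+u\sin D\phi$ is a sample vector,
$$\nu(Q)\le\cos D\phi+\sqrt\epsilon.$$
By averaging, this holds with probability at least $3/4$ on some fixed sample with $\nu^*\ge\nu$. Now let $\phi\to\theta$ and $\epsilon\to0$.

*A deterministic scheme attains the limit.* Run the scheme of Section 6.3 with small fixed $\delta$ and $\eta$, omitting the witnesses. The leaves now round their items too, and the root minimizes over sets of unit vectors. Messages have at most $n^{1/D+o(1)}$ bits. Below, $o(1)$ denotes quantities that tend to zero with $\delta$ and $\eta$, uniformly in the sample and in $n,k,d$.

By (8) with $q=0$, every item has norm $1+o(1)$. Applying (9) to $k$ sample vectors of incoherence at least $\nu$ gives $R^2\le2-2\nu+o(1)$.

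For a sample vector $z$, follow the chain of items $y_j=(c_j,\rho_j)$, $0\le j<D$, from its rounded leaf to the root. Choose $q\in Q$ with $\|y_{D-1}-q\|\le R$. Expand this inequality and the covering conditions $\|y_{j-1}-c_j\|^2\le\|y_j\|^2-\|c_j\|^2$ to get
$$\langle c_{D-1},q\rangle\ge\nu-o(1),\qquad\langle c_{j-1},c_j\rangle\ge\|c_j\|^2-o(1)\quad(1\le j<D).$$
Backward induction shows that $\|c_j\|\ge\nu-o(1)$ for all $j$.

Let $\theta_1,\dots,\theta_D$ be the angles between consecutive terms of $c_0,\dots,c_{D-1},q$. These angles are acute and satisfy
$$\cos\theta_j\ge\frac{\|c_j\|}{\|c_{j-1}\|}-o(1)\quad(j<D),\qquad\cos\theta_D\ge\frac{\nu}{\|c_{D-1}\|}-o(1).$$
Since $\|c_0-z\|\le\eta$, the product telescopes to give $\prod_j\cos\theta_j\ge\nu-o(1)$. Concavity of $\log\cos$ then gives $\sum_j\theta_j\le D\theta+o(1)$. By the triangle inequality for angles, $\langle z,q\rangle\ge\cos D\theta-o(1)$. □

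## 7. REFERENCES

[1] E. Cruz Cortés and C. Scott, "Scalable sparse approximation of a sample mean," in *Proc. IEEE ICASSP*, 2014.

[2] E. Cruz Cortés and C. Scott, "Sparse approximation of a kernel mean," arXiv:1503.00323, 2015.

[3] T. F. Gonzalez, "Clustering to minimize the maximum intercluster distance," *Theoretical Computer Science*, vol. 38, pp. 293–306, 1985.

[4] M. Charikar, C. Chekuri, T. Feder, and R. Motwani, "Incremental clustering and dynamic information retrieval," in *Proc. STOC*, 1997, pp. 626–635.

[5] G. Malkomes, M. J. Kusner, W. Chen, K. Q. Weinberger, and B. Moseley, "Fast distributed k-center clustering with outliers on massive data," in *Advances in Neural Information Processing Systems 28*, 2015.

[6] J. McClintock and A. Wirth, "Efficient parallel algorithms for k-center clustering," in *Proc. ICPP*, 2016.

[7] M. Ceccarello, A. Pietracaprina, and G. Pucci, "Solving k-center clustering (with outliers) in MapReduce and streaming, almost as accurately as sequentially," *Proc. VLDB Endowment*, vol. 12, 2019.

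[8] S. H.-C. Jiang, R. Krauthgamer, and S. Sapir, "Moderate dimension reduction for k-center clustering," in *Proc. SoCG*, 2024.

[9] P. Indyk, "Better algorithms for high-dimensional proximity problems via asymmetric embeddings," in *Proc. SODA*, 2003.

[10] P. K. Agarwal and R. Sharathkumar, "Streaming algorithms for extent problems in high dimensions," *Algorithmica*, vol. 72, 2015.

[11] S. Khanna, A. Padaki, K. Singal, and E. Waingarten, "A polynomial space lower bound for diameter estimation in dynamic streams," in *Proc. FOCS*, 2025.

[12] J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein, and Z. Svitkina, "On distributing symmetric streaming computations," *ACM Transactions on Algorithms*, vol. 6, 2010.

[13] P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi, "Mergeable summaries," *ACM Transactions on Database Systems*, vol. 38, 2013.

[14] A. Goel, P. Indyk, and K. Varadarajan, "Reductions among high dimensional proximity problems," in *Proc. SODA*, 2001.

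[15] M. Bădoiu, S. Har-Peled, and P. Indyk, "Approximate clustering via core-sets," in *Proc. STOC*, 2002.
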